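# High Dimensional EM under Arbitrary Missingness at Random: Global Convergence and the Exact Price of Ignorability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sparse linear regression with Gaussian covariates of known covariance that are missing at random under an arbitrary unknown mechanism. Suppose that each covariate is observed with probability at least $\rho$, and that the response has at most $q$ times the variance of the noise. If covariates are deleted independently of the data, the effective sample size is $n\rho$. We show that under missingness at random it is $n\rho^{q+o(1)}$ when the bound $\rho$ holds conditionally on the response, and $n\rho^{(1+\sqrt q)/2+o(1)}$ when it holds conditionally on all variables. We also give an EM-type algorithm that converges geometrically from the zero vector for every such mechanism, even if no record is complete. After one correction step it attains the first exponent in polynomial time. The same step yields confidence intervals whose length has the optimal exponent, with no sparsity assumption on the inverse Fisher information.

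## 1 Introduction

The EM algorithm (Dempster et al., 1977) owes much of its use in missing data problems to ignorability (Rubin, 1976). If the probability of each missingness pattern depends only on the values that the pattern reveals, then the mechanism factors out of the likelihood and need not be modeled. This assumption is called *missing at random* (MAR). It covers, for example, medical records in which each test is ordered in the light of earlier results.

The high dimensional theory of EM has not reached this setting. Wang, Gu, Ning and Liu (2014) analyze regression with covariates that are missing *completely* at random (MCAR), that is, independently of the data. They need a good initial point and a missing probability that is small in terms of the signal-to-noise ratio. They do not carry out inference for this model.

Other tools do not transfer to MAR either. The moment corrections used under MCAR become biased. Inverse probability weighting of single covariates is unavailable, because the probability of observing one covariate may depend on others that are hidden. It has therefore been unclear whether ignorability has a computational or statistical price in high dimensions.

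We determine this price for the model
$$Y=X^\top\beta^*+\varepsilon,\qquad X\sim N(0,\Sigma),\quad \varepsilon\sim N(0,1),\qquad \|\beta^*\|_0\le s,\quad v:=\operatorname{Var}(Y)\le q. \tag{1.1}$$
Here $X\in\mathbb R^d$ and $\varepsilon$ are independent, $q>1$, and $\Sigma$ is known with $L^{-1}I\preceq\Sigma\preceq LI$. We observe $n$ independent copies of $O=(R,X_R,Y)$, where $R\subseteq\{1,\dots,d\}$ is the set of recorded covariates. There are three contributions.

- **Exact exponents.** The minimax squared error is given by the last two rows below. Here $o(1)$ tends to zero with $\rho$, while $d\ge s^2$, and $s$ and $n/(s\log d)$ are large given $\rho$. The upper bounds hold for every $\Sigma$ as above, and the lower bounds hold at $\Sigma=I$.

| Mechanism | Minimax squared error |
|---|---|
| Independent deletion (previously known) | $\rho^{-1}\cdot s\log d/n$ |
| MAR with $\mathbb P(j\in R\mid X,Y)\ge\rho$ | $\rho^{-(1+\sqrt q)/2+o(1)}\cdot s\log d/n$ |
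| MAR with $\mathbb P(j\in R\mid Y)\ge\rho$ | $\rho^{-q+o(1)}\cdot s\log d/n$ |

- **Global convergence.** We replace the likelihood equation by an estimating equation supported on a slice in the tail of $Y$. The resulting EM-type iteration contracts toward $\beta^*$ on the whole parameter set, for every MAR mechanism. One correction step then attains the last row of the table in polynomial time.

- **Inference.** The corrected estimator is asymptotically normal in each coordinate when $s\log d=o(\sqrt n)$. Its confidence intervals have length at most $n^{-1/2}\rho^{-q/2-o(1)}$, and this exponent cannot be improved.

Both exponents come from the reflection principle. A MAR mechanism can reveal covariates one at a time and stop when their contribution to the regression is almost exactly $Y$. At that moment the residual is zero. Covariates with small coefficients can then be revealed while disclosing almost nothing about those coefficients. Informative observations are forced only where this random walk is unlikely to reach $Y$, and the probability of that region gives the exponent. Our upper bounds show that no MAR mechanism, sequential or not, does more harm.

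We also show that knowledge of $\Sigma$ cannot simply be dropped. Without it, the error can be as large as $c/\log n$ even when $s=1$.

**Comparison with Related Work:** Local convergence of EM with MCAR covariates is proved by Balakrishnan et al. (2017) in low dimensions, and by Wang et al. (2014) and Yi and Caramanis (2015) in high dimensions. We take from Wang et al. (2014) the truncation step and its analysis through entrywise statistical errors.

Corrected or imputed regression estimators are studied by Loh and Wainwright (2012), Wang et al. (2019), Chandrasekher et al. (2020) and Risebrow and Berrett (2026). The last three papers give the first row of the table, and Wang et al. (2019) also construct confidence intervals under MCAR. Chandrasekher et al. (2020) allow some mechanisms that depend on the covariates, given the conditional means needed for imputation. Zhang et al. (2023) treat MAR responses with fully observed covariates. General non-monotone MAR has been studied in fixed dimension; see Chérief-Abdellatif and Näf (2026). To our knowledge, neither exponent was known, nor was any polynomial time guarantee for (1.1) under arbitrary MAR.

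Using tails to overcome selection goes back to identification at infinity (Chamberlain, 1986). It is central to Ma et al. (2024) and Verchand et al. (2026), who study data missing not at random; see also Caramanis et al. (2026) for partially observed records. In those problems one must move farther into the tail as $n$ grows, and the rates are logarithmic. Under MAR our equation is exactly unbiased, so a fixed slice suffices and the rate is parametric.

Slicing the response is an idea of Li (1991), and E-steps for estimating equations appear in Elashoff and Ryan (2004). Our correction step follows Zhang and Zhang (2014), van de Geer et al. (2014) and especially Javanmard and Montanari (2014). The mechanisms in our lower bound are sequential in the sense of Robins and Gill (1997).

**Notation:** The positive constants $C,c$ depend only on $(q,L)$. The letter $K$ denotes a quantity that depends only on $(q,L,\rho)$ and is at most $C\rho^{-C}$. All three may change between occurrences. A condition such as $n\ge Ks\log d$ refers to a sufficiently large $K$. We take $d\ge2$ and set
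$$\zeta=\sqrt{\frac{s\log d}{n}},\qquad \ell=\sqrt{2\log\frac{8qL^2}{\rho}},\qquad \nu_1=q,\qquad \nu_2=\frac{1+\sqrt q}{2},\qquad \mu_i=\rho^{\nu_i}e^{-C_0\ell},$$
where $C_0=C_0(q,L)$ is a sufficiently large constant. Thus $\mu_i=\rho^{\nu_i+o(1)}$ and $1/\mu_i\le K$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|h\|_H^2=h^\top Hh$, and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ for the Orlicz norms. The map $\operatorname{trunc}(z,k)$ keeps the $k$ entries of $z$ of largest magnitude and sets the others to zero.

Section 2 describes the procedures, §3 and §4 state the results, and §5 proves them. Unknown covariance is treated in Appendix A.

## 2 Methodology

Split the sample into five folds $\mathcal D_1,\dots,\mathcal D_5$ of size $m=\lfloor n/5\rfloor$. Write $\mathbb P_k$ for the average over $\mathcal D_k$. The procedures use $\Sigma$ and the bounds $(s,q,L,\rho)$, and nothing else about the mechanism.

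### 2.1 Sliced High Dimensional EM Algorithm

For each observation define
$$\bar X=\Sigma_{\cdot R}\Sigma_{RR}^{-1}X_R,\qquad A=\Sigma_{\cdot R}\Sigma_{RR}^{-1}\Sigma_{R\cdot},$$
with both equal to zero if $R$ is empty. Then $0\preceq A\preceq\Sigma$. Let $\hat v$ be $\mathbb P_1Y^2$ clipped to $[1,q]$, and put
$$M=\ell\sqrt{\hat v(\hat v-1)}+6q^2,\qquad g=\operatorname{sign}(Y)\,\mathbb 1\{M\le|Y|\le M+1\}.$$
For $b$ in the ellipsoid $\mathcal E=\{b:b^\top\Sigma b\le\hat v-1/2\}$, define
$$u(b)=\frac{Y-b^\top\bar X}{\hat v-b^\top Ab},\qquad \psi(b)=g\,\big[\bar X-u(b)Ab\big]. \tag{2.1}$$

To interpret (2.1), consider the model with coefficient $b$ and noise variance $\sigma_b^2=\hat v-b^\top\Sigma b$. In that model the vector $X-\Sigma b\,(Y-b^\top X)/\sigma_b^2$ is centered and independent of $Y$. The bracket in (2.1) is its conditional expectation given $O$.

**Algorithm 1** (Sliced high dimensional EM)

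1. **Parameters:** $\eta=c\mu_1$ for a small constant $c$, $\ \vartheta=1-\eta\mu_1/4$, $\ \hat s=\lceil s/(1-\vartheta)^2\rceil$, $\ T=\lceil\log n/(1-\vartheta)\rceil$.
2. **Initialization:** Set $b^{(0)}=0$. Take disjoint batches from $\mathcal D_2$ of sizes $n_t=\lceil m(1-\vartheta)\vartheta^{T-t}/2\rceil$, $t=1,\dots,T$.
3. **For** $t=1,\dots,T$:
   - **E-step:** Let $\bar\psi_t$ be the average of $\psi(b^{(t-1)})$ over batch $t$.
   - **M-step:** Set $z^{(t)}=b^{(t-1)}+\eta\bar\psi_t$.
   - **T-step:** Let $b^{(t)}$ be the Euclidean projection of $\operatorname{trunc}(z^{(t)},\hat s)$ onto $\mathcal E$.
4. **Output:** $\hat\beta=\operatorname{trunc}(b^{(T)},s)$.

### 2.2 Asymptotic Inference

Let $\hat U=u(\hat\beta)$, $\hat Z=\bar X-\hat UA\hat\beta$ and $\hat D=\hat v-\hat\beta^\top A\hat\beta$. On the third fold compute
$$\hat J=\mathbb P_3\,g\Big[\hat UA+\frac{A\hat\beta\,(\hat UA\hat\beta-\hat Z)^\top}{\hat D}\Big],\qquad \hat\kappa=\mathbb P_3\,\frac{g\hat UA\hat\beta}{\hat D},\qquad \hat H=\mathbb P_3\,g^2A.$$
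Let $\Omega$ solve the convex program
$$\min_{\Omega\in\mathbb R^{d\times d}}\|\Omega\hat H^{1/2}\|\quad\text{subject to}\quad \max_j\|(\Omega\hat J-I)e_j\|\le\lambda:=\frac{C}{\mu_1}\sqrt{\frac{\log d}{n}}, \tag{2.2}$$
where $C$ is sufficiently large. Define
$$\phi=g\hat Z+\hat\kappa\,(Y^2-\hat v),\qquad \tilde\beta=\hat\beta+\Omega\,\mathbb P_4\phi,\qquad \hat\beta^{[1]}=\operatorname{trunc}(\tilde\beta,s).$$
Let $\hat\omega_j^2$ be the sample variance of $e_j^\top\Omega\phi$ on $\mathcal D_4$. The level $1-\alpha$ confidence interval for $\beta_j^*$ is
$$\tilde\beta_j\pm\Phi^{-1}(1-\alpha/2)\,\hat\omega_j/\sqrt m. \tag{2.3}$$
It is enough to solve (2.2) within constant factors, so all of these steps take polynomial time.

### 2.3 A Likelihood Refinement

The second exponent requires one more step. The ignorable log-likelihood of one observation is, up to a term free of $b$,
$$\mathcal L(b)=-\frac{(Y-b^\top\bar X)^2}{2\tau(b)}-\frac12\log\tau(b),\qquad \tau(b)=1+b^\top(\Sigma-A)b.$$
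Put
$$\hat{\mathcal I}=-\mathbb P_5\nabla^2\mathcal L(\hat\beta),\qquad \hat\Gamma=\mathbb P_3A\hat\beta\hat\beta^\top A+\Sigma\hat\beta\hat\beta^\top\Sigma,$$
and let $K_0=C/\mu_2$ with $C$ sufficiently large. Let $\hat\beta^{[2]}$ minimize, over $s$-sparse vectors $b$,
$$\tfrac12(b-\hat\beta)^\top(\hat{\mathcal I}+K_0\hat\Gamma)(b-\hat\beta)-(b-\hat\beta)^\top\big[\mathbb P_5\nabla\mathcal L(\hat\beta)+K_0\hat\Gamma(\tilde\beta-\hat\beta)\big]. \tag{2.4}$$
The matrix $\hat\Gamma$ has bounded trace. It singles out a few directions in which the likelihood may be weak, and in those directions we rely on $\tilde\beta$. Unlike the earlier steps, (2.4) uses a search over supports.

## 3 Theory of Computation and Estimation

We need two conditions on the mechanism.

**Condition 3.1** (MAR). There are measurable functions $\pi_r\ge0$, $r\subseteq\{1,\dots,d\}$, with $\sum_r\pi_r(x_r,y)=1$ for all $(x,y)$, such that $\mathbb P(R=r\mid X,Y)=\pi_r(X_r,Y)$.

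**Condition 3.2** (Positivity). This condition has a weaker and a stronger form.

- Positivity-1: $\mathbb P(j\in R\mid Y)\ge\rho$ almost surely, for every $j$.
- Positivity-2: $\mathbb P(j\in R\mid X,Y)\ge\rho$ almost surely, for every $j$.

Positivity-1 involves only observed quantities. Neither form requires complete records, or even that two given covariates ever be observed together. Let $\mathcal P_i$ be the class of pairs $(\beta^*,\pi)$ that satisfy (1.1), Condition 3.1 and Positivity-$i$. Then $\mathcal P_2\subseteq\mathcal P_1$.

### 3.1 Main Results

**Theorem 3.3** (Global convergence). Suppose $n\ge Ks\log d$. For every member of $\mathcal P_1$, the output of Algorithm 1 satisfies $\|\hat\beta-\beta^*\|\le K\zeta$ with probability at least $1-C/d$.

The next two theorems identify the dependence on $\rho$.

**Theorem 3.4** (Upper bounds). Let $i\in\{1,2\}$ and $n\ge Ks\log d$. If $i=2$, suppose also that $s\ge K$. For every member of $\mathcal P_i$, with probability at least $1-C/d$,
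$$\|\hat\beta^{[i]}-\beta^*\|^2\le e^{C\ell}\cdot\frac{s\log d}{n\rho^{\nu_i}}.$$

**Theorem 3.5** (Lower bounds). Let $\Sigma=I$, $\rho\le1/4$ and $i\in\{1,2\}$. There is $N_0=N_0(q,L,\rho)$ with the following property. If $s\ge N_0$, $d\ge s^2$ and $n\ge N_0s\log d$, then every estimator $\check\beta$ satisfies
$$\sup_{\mathcal P_i}\ \mathbb P\Big(\|\check\beta-\beta^*\|^2\ge e^{-C\ell}\cdot\frac{s\log d}{n\rho^{\nu_i}}\Big)\ge\frac12.$$
This remains true if the estimator is told the mechanism.

The three theorems are proved in §5.1, §5.3 and §5.4. Since $e^{C\ell}=\rho^{-o(1)}$, they give the table in §1. For example, if the covariates may explain up to three quarters of the variance of $Y$, then $q=4$. The three effective sample sizes are then essentially $n\rho$, $n\rho^{3/2}$ and $n\rho^4$.

### 3.2 Implications for Specific Models

**Independent Deletion:** If each covariate is deleted independently with probability $p_{\rm m}$, then $\rho=1-p_{\rm m}$. Theorem 3.13 of Wang et al. (2014) gives the rate $s\sqrt{\log d\,\log n/n}$ from a good initial point, for sufficiently small $p_{\rm m}$. Our Theorem 3.3 gives $\sqrt{s\log d/n}$ from the zero vector, for every fixed $p_{\rm m}<1$ and $q$.

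**Adaptive Measurement:** Any rule that chooses the next measurement from $Y$ and the measurements already taken is MAR. Deterministic rules are allowed. For instance, suppose that $X_2$ is measured exactly when $|X_1|>1$, and that all other covariates are always measured. Then Positivity-1 holds for some $\rho>0$, although Positivity-2 fails.

**Unknown Covariance:** Under independent deletion, the rate $\sqrt{s\log d/n}$ does not require knowledge of $\Sigma$ (Loh and Wainwright, 2012). Under MAR it does.

**Proposition 3.6.** Suppose that $\Sigma$ is unknown with eigenvalues in $[1/4,4]$, and that $n\ge C$ and $d\ge Cn^2$. Suppose it is known that $\beta^*$ is supported on the first coordinate, that only $X_1$ can be missing, and that the mechanism is MAR with $1/4\le\mathbb P(1\in R\mid X,Y)\le3/4$. For every estimator there is such a model in which its error is at least $c/\log n$ with probability at least $1/3$.

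This is a Gaussian instance of the phenomenon described by Robins and Ritov (1997). The proof is in Appendix A.

## 4 Theory of Inference

**Theorem 4.1.** Fix $(q,L,\rho)$. Let $n,d\to\infty$ with $s\log d=o(\sqrt n)$. Uniformly over $\mathcal P_1$ and $j\le d$,
$$\sqrt m\,(\tilde\beta_j-\beta_j^*)/\hat\omega_j\xrightarrow{D}N(0,1),\qquad \mathbb P\big(\hat\omega_j^2\le e^{C\ell}\rho^{-q}\big)\to1.$$

The decorrelated statistics of Wang et al. (2014) require a sparse column of the inverse Fisher information. Under MAR this matrix depends on the unknown mechanism, and we assume nothing about it. This is possible because each column of $\hat J$ concentrates in *Euclidean* norm at the rate $\sqrt{\log d/n}$.

**Optimality:** The length of (2.3) has the best possible exponent over $\mathcal P_1$.

**Proposition 4.2.** Under the assumptions of Theorem 3.5, consider any interval for $\beta_d^*$ with coverage at least $0.9$ throughout $\mathcal P_1$. For some member of $\mathcal P_1$, its length is at least $e^{-C\ell}(n\rho^q)^{-1/2}$ with probability at least $1/2$.

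These results are proved in §5.2 and §5.4.

## 5 Proof of Main Results

We use two standard inequalities. The first is Bernstein's inequality in Euclidean space (Pinelis and Sakhanenko, 1986). Let $V_1,\dots,V_m$ be i.i.d. vectors with $\mathbb E\|V-\mathbb EV\|^2\le\varsigma^2$ and $\big\|\|V\|\big\|_{\psi_1}\le a\varsigma$, where $a\ge1$. With probability at least $1-2e^{-x}$,
$$\|\bar V-\mathbb EV\|\le C\varsigma\big(\sqrt{x/m}+a^3x/m\big). \tag{5.1}$$
The factor $a^3$ comes from the moment condition, since $a^k\le(a^3)^{k-2}$ for $k\ge3$.

The second is the matrix Hoeffding inequality (Tropp, 2012). The average of $m$ i.i.d. symmetric $d\times d$ matrices of norm at most $C$ is within $C\sqrt{\log d/m}$ of its mean, with probability at least $1-2/d$.

### 5.1 Proof of Results for Computation

Define
$$\tau=v-\beta^{*\top}A\beta^*\in[1,q],\qquad U=\frac{Y-\beta^{*\top}\bar X}{\tau},\qquad Z=\bar X-UA\beta^*,$$
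$$W=X-\Sigma\beta^*\varepsilon,\qquad B=A+\frac{A\beta^*\beta^{*\top}A}{\tau}.$$
The vector $W$ is independent of $Y$, because $\operatorname{Cov}(W,Y)=0$. By the Cauchy–Schwarz inequality, $A\preceq B\preceq(v/\tau)A\preceq qA$.

**Lemma 5.1.** Assume Condition 3.1.

(a) Given $O$, the pair $(\varepsilon,W)$ is Gaussian with mean $(U,Z)$, and
$$\operatorname{Var}(\varepsilon\mid O)=1-\frac1\tau,\qquad \operatorname{Cov}(W\mid O)=\operatorname{Cov}(W)-B,\qquad \operatorname{Cov}(W,\varepsilon\mid O)=\frac{A\beta^*}{\tau}-\Sigma\beta^*.$$

(b) $\mathbb E[Z\mid Y]=0$ and $\mathbb E[ZZ^\top\mid Y]=\mathbb E[B\mid Y]$.

(c) For every unit vector $h$, the variables $U$, $h^\top Z$ and $h^\top\bar X$ have $\psi_2$-norm at most $C$.

(d) Under Positivity-1, $\mathbb E[A\mid Y]\succeq\rho L^{-2}\Sigma$. Under Positivity-2 the same holds given $(X,Y)$.

*Proof.* The factor $\pi_r(x_r,y)$ does not involve the hidden coordinates. Hence, on $\{R=r\}$, conditioning on $O$ gives the ordinary Gaussian conditional law given $(X_r,Y)$.

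Fix $r$ and work under the Gaussian law. Then $\bar X$ and $U$ are independent, with covariance $A$ and variance $1/\tau$. Gaussian regression gives $\mathbb E[\varepsilon\mid X_r,Y]=U$ and $\mathbb E[X\mid X_r,Y]=\bar X+(\Sigma-A)\beta^*U$. So the conditional mean of $(\varepsilon,W)$ is $(U,Z)$. Subtracting its covariance from that of $(\varepsilon,W)$ gives (a).

By (a), $\mathbb E[WW^\top\mid O]=ZZ^\top+\operatorname{Cov}(W)-B$. Taking expectations given $Y$, here and in $Z=\mathbb E[W\mid O]$, gives (b). Part (c) follows from Jensen's inequality and $\bar X=Z+UA\beta^*$. Part (d) follows from $A\succeq L^{-1}\Sigma\operatorname{diag}(\mathbb 1_R)\Sigma$. $\square$

**Lemma 5.2.** If $k\ge s$ and $z-\beta^*=z'+z''$, then
$$\|\operatorname{trunc}(z,k)-\beta^*\|\le\big(1+\sqrt{s/k}\big)\big(\|z'\|+\sqrt{2k}\,\|z''\|_\infty\big).$$

*Proof.* The case $k\ge d$ is immediate. Otherwise let $S$ be the retained set and $S^*$ the support of $\beta^*$. The error equals $(z-\beta^*)_{S\cup S^*}-z_{S^*\setminus S}$. Every retained entry is at least as large in magnitude as every discarded one, and $|S^*\setminus S|\le(s/k)|S\setminus S^*|$. Hence
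$$\|z_{S^*\setminus S}\|\le\sqrt{s/k}\,\|(z-\beta^*)_{S\setminus S^*}\|.$$
The claim follows because $|S\cup S^*|\le2k$. $\square$

With probability at least $1-2/d$,
$$|\hat v-v|\le C\sqrt{\log d/n}\le 1/(2\ell^2)\le1/8. \tag{5.2}$$
We condition on $\mathcal D_1$ and assume (5.2). Then $\beta^*\in\mathcal E$. Let $u_v$ and $\psi_v$ denote (2.1) with $v$ in place of $\hat v$ in the denominator, leaving $g$ unchanged. Put $H=\mathbb E[g^2A]$. The next lemma is the reason no initialization is needed.

**Lemma 5.3.** For every member of $\mathcal P_1$ and every $b\in\mathcal E$, we have $\mathbb E\psi_v(b)=-J(b)(b-\beta^*)$, where
$$J(b)=\mathbb E\,g\Big[UA+\frac{Ab\,(UAb-Z)^\top}{D}\Big],\qquad D=v-b^\top Ab.$$
Moreover $\|J(b)\|\le C$, and $h^\top J(b)h\ge\|h\|_H^2\ge\mu_1\|h\|^2$ for all $h$.

*Proof.* Let $\delta=b-\beta^*$. By (5.2), $D\ge1/4$. Substituting $Y-\beta^{*\top}\bar X=\tau U$ and $\bar X=Z+UA\beta^*$ gives
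$$u_v(b)-U=\frac{(UAb-Z)^\top\delta}{D}. \tag{5.3}$$
Also $\psi_v(b)=g\,[Z-UA\delta-(u_v(b)-U)Ab]$, and $\mathbb E[gZ]=0$ by Lemma 5.1(b). This proves the identity. Lemma 5.1(c) gives $\|J(b)\|\le C$.

Put $\tilde A=A+Abb^\top A/D$, so that $A\preceq\tilde A\preceq4qA$. Then
$$h^\top J(b)h=\mathbb E\big[gU\,h^\top\tilde Ah\big]-\mathbb E\big[g\,(h^\top Ab)(h^\top Z)/D\big]. \tag{5.4}$$

*The second term.* We have $|h^\top Ab|/D\le4\sqrt q\,\|h\|_A$. By Lemma 5.1(b), $\mathbb E[g^2(h^\top Z)^2]\le q\|h\|_H^2$. So this term is at most $4q\|h\|_H^2$ in absolute value.

*The first term.* Since $g$ and $\tilde A$ are functions of $O$, we may replace $U$ by $\varepsilon$. Write $\varepsilon=Y/v+\sqrt{1-1/v}\,G$, where $G$ is standard normal and independent of $Y$.

For $h\ne0$, the weight $w=h^\top\tilde Ah/(4q\,h^\top\Sigma h)$ lies in $[0,1]$. By Lemma 5.1(d), $\bar w:=\mathbb E[w\mid Y]\ge\rho/(4qL^2)=2e^{-\ell^2/2}$. Jensen's inequality gives
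$$\exp\Big(\ell\,\frac{\mathbb E[w|G|\mid Y]}{\bar w}\Big)\le\frac{\mathbb Ee^{\ell|G|}}{\bar w}\le e^{\ell^2}.$$
Thus $\mathbb E[w|G|\mid Y]\le\ell\bar w$, and
$$\mathbb E\big[gU\,h^\top\tilde Ah\big]\ge\frac{M-\ell\sqrt{v(v-1)}}{v}\ \mathbb E\big[g^2h^\top\tilde Ah\big].$$
By (5.2), $\ell\,\big|\sqrt{\hat v(\hat v-1)}-\sqrt{v(v-1)}\big|\le\sqrt q$. Hence $5q^2\le M-\ell\sqrt{v(v-1)}\le7q^2$, and the first term of (5.4) is at least $5q\|h\|_H^2$. Therefore $h^\top J(b)h\ge\|h\|_H^2$.

Finally,
$$\mathbb Eg^2\ge c\,e^{-(M+1)^2/(2v)}\ge e^{-(v-1)\ell^2/2-C\ell}\ge\rho^{q-1}e^{-C\ell}.$$
Lemma 5.1(d) now gives $H\succeq\rho L^{-3}(\mathbb Eg^2)\,I\succeq\mu_1I$. $\square$

**Proof of Theorem 3.3.** The batches fit inside $\mathcal D_2$, since $\sum_tn_t\le m/2+T\le m$. By Lemma 5.3 and the choice of $\eta$, for all $b\in\mathcal E$,
$$\|I-\eta J(b)\|\le(1-2\eta\mu_1+C\eta^2)^{1/2}\le1-\eta\mu_1/2.$$

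By Lemma 5.1(c), $\|\mathbb E\psi(b)-\mathbb E\psi_v(b)\|\le C|\hat v-v|$, and every coordinate of $\psi(b)$ has $\psi_2$-norm at most $C$. Batch $t$ is independent of $b^{(t-1)}$. So, with probability at least $1-2e^{-(T-t)}/d$, the vector $\bar\psi_t$ is within $C\sqrt{(\log d+T-t)/n_t}$ of its conditional mean in every coordinate. These failure probabilities sum to at most $C/d$.

Let $a_t=\|b^{(t)}-\beta^*\|$. Projection onto $\mathcal E$ does not increase the distance to $\beta^*$. Also $(1+\sqrt{s/\hat s})(1-\eta\mu_1/2)\le\vartheta$. Lemma 5.2 therefore gives
$$a_t\le\vartheta a_{t-1}+C|\hat v-v|+C\sqrt{\hat s\,(\log d+T-t)/n_t}.$$
Since $\vartheta^T\le1/n$, iterating yields
$$a_T\le C/n+K\zeta\sum_{k\ge0}\vartheta^{k/2}\sqrt{1+k}\le K\zeta.$$
By Lemma 5.2, the last truncation at most doubles the error. $\square$

### 5.2 Proof of Results for Inference

**Lemma 5.4.** Under the assumptions of Theorem 3.3, there is an event determined by $\mathcal D_1,\mathcal D_2,\mathcal D_3$, of probability at least $1-C/d$, on which the following hold conditionally on these folds.

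(a) $\|\tilde\beta-\beta^*-\Omega(\mathbb P_4\phi-\mathbb E\phi)\|\le K\zeta^2$.

(b) $\|\Omega\|\le K$, and $\|h^\top\phi\|_{\psi_1}\le C\|h\|$ for all $h$.

(c) $1/K\le\operatorname{Var}(e_j^\top\Omega\phi)\le C/\mu_1$ for all $j$.

*Proof.* Condition on the first two folds and let $\delta=\hat\beta-\beta^*$. We may assume $\|\delta\|+|\hat v-v|\le K\zeta$. Then $\hat\beta\in\mathcal E$ and $\|\delta\|_1\le K\sqrt s\,\zeta$.

*Linearization.* With $D=v-\hat\beta^\top A\hat\beta$, we have
$$\hat U-u_v(\hat\beta)=-\hat U(\hat v-v)/D,\qquad \hat Z-Z=-(\hat U-U)A\hat\beta-UA\delta. \tag{5.5}$$
By (5.3) and (5.5), both $\hat U-U$ and $\|\hat Z-Z\|$ have $\psi_2$-norm at most $K\zeta$. Let $\bar J$ and $\bar\kappa$ be the conditional means of $\hat J$ and $\hat\kappa$. It follows that $\|\bar J-J(\hat\beta)\|\le K\zeta$. Lemma 5.3 and (5.5) then give
$$h^\top\bar Jh\ge\tfrac12\|h\|_H^2\ \text{ for all }h,\qquad \big\|\mathbb E[g\hat Z]+\bar J\delta-\bar\kappa(\hat v-v)\big\|\le K\zeta^2. \tag{5.6}$$

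*Concentration.* Column $j$ of each summand of $\hat J$ has Euclidean norm at most $C(|\hat U|+|\hat Z_j|)$. Each summand of $\hat\kappa$ has norm at most $C|\hat U|$. By (5.1), a union bound and the matrix Hoeffding inequality, with probability at least $1-C/d$,
$$\max_j\|(\hat J-\bar J)e_j\|+\|\hat\kappa-\bar\kappa\|+\|\hat H-H\|\le C\sqrt{\log d/n}. \tag{5.7}$$
In particular $H/2\preceq\hat H\preceq2H$.

*The convex program.* For a unit vector $a$, let $w=\bar J^{-\top}a$. By (5.6),
$$\|w\|_H^2\le2a^\top w\le2\|w\|_H/\sqrt{\mu_1}.$$
Hence $\|\bar J^{-1}H^{1/2}\|\le2/\sqrt{\mu_1}$ and $\|\bar J^{-1}\|\le2/\mu_1$. By (5.7), $\bar J^{-1}$ is feasible for (2.2). The solution therefore satisfies
$$\|\Omega H^{1/2}\|\le C/\sqrt{\mu_1},\qquad \|\Omega\|\le C/\mu_1,\qquad \max_j\|(I-\Omega\bar J)e_j\|\le K\sqrt{\log d/n}. \tag{5.8}$$

*Conclusion.* By (5.6) and (5.7), $\|\mathbb E\phi+\bar J\delta\|\le K\zeta^2$. By (5.8),
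$$\|(I-\Omega\bar J)\delta\|\le K\sqrt{\log d/n}\,\|\delta\|_1\le K\zeta^2.$$
This proves (a). Part (b) follows from (5.8), Lemma 5.1(c) and $\|\hat\kappa\|\le C$.

For (c), let $w=\Omega^\top e_j$ and write
$$w^\top\phi=g\,w^\top Z+(w^\top\hat\kappa)(Y^2-\hat v)+g\,w^\top(\hat Z-Z).$$
By Lemma 5.1(b), the first two terms are uncorrelated, and the first has variance between $\|w\|_H^2$ and $q\|w\|_H^2$. The Cauchy–Schwarz inequality gives $|w^\top\bar\kappa|\le C\|w\|_H$, and (5.7) gives the same bound for $\hat\kappa$. The last term has $L^2$-norm at most $K\zeta\|w\|\le\|w\|_H/2$. So
$$\tfrac14\|w\|_H^2\le\operatorname{Var}(w^\top\phi)\le C\|w\|_H^2\le C/\mu_1.$$
Finally, $w^\top\hat Je_j\ge1-\lambda\ge1/2$ and $\|\hat Je_j\|\le C$. Hence $\|w\|\ge c$ and $\|w\|_H^2\ge c\mu_1$. $\square$

**Proof of Theorem 4.1.** Work on the event of Lemma 5.4, and let $\omega_j^2=\operatorname{Var}(e_j^\top\Omega\phi)$. By (b) and (c), the standardized variable $e_j^\top\Omega(\phi-\mathbb E\phi)/\omega_j$ has fourth moment at most $K$. The Berry–Esseen theorem therefore applies uniformly to its average over $\mathcal D_4$. Chebyshev's inequality gives $\hat\omega_j/\omega_j\to1$ in probability, also uniformly. By (a), the standardized remainder is at most $K\sqrt n\,\zeta^2\to0$. The bound on $\hat\omega_j^2$ follows from (c). $\square$

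### 5.3 Proof of the Upper Bounds

**Proof of Theorem 3.4 for $i=1$.** By Lemma 5.4(b,c), (5.1) and a union bound, with probability at least $1-C/d$,
$$\|\Omega(\mathbb P_4\phi-\mathbb E\phi)\|_\infty\le C\sqrt{\frac{\log d}{n\mu_1}}+K\frac{\log d}{n}.$$
Lemmas 5.2 and 5.4(a) give $\|\hat\beta^{[1]}-\beta^*\|\le C\zeta/\sqrt{\mu_1}+K\zeta^2\le C\zeta/\sqrt{\mu_1}$. $\square$

For $i=2$, define
$$S=\nabla\mathcal L(\beta^*),\qquad \mathcal I=\mathbb E[SS^\top],\qquad \Gamma=\mathbb E[A\beta^*\beta^{*\top}A]+\Sigma\beta^*\beta^{*\top}\Sigma.$$
Note that $\operatorname{tr}\Gamma\le C$. The next lemma is the counterpart of the reflection principle for general mechanisms.

**Lemma 5.5.** For every member of $\mathcal P_2$, we have $\mathcal I+K_0\Gamma\succeq\mu_2I$.

*Proof.* Fix a unit vector $h$ and put $z=h^\top Z$. Differentiation gives
$$S=UZ+U^2\Sigma\beta^*-(\Sigma-A)\beta^*/\tau.$$
Hence
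$$h^\top\mathcal Ih\ge\tfrac12\mathbb E[U^2z^2]-C\|h\|_\Gamma^2. \tag{5.9}$$

*Step 1: a weighted second moment identity.* Let $f=f(Y,\varepsilon)$ be bounded by $C$, together with its first two derivatives $f',f''$ in $\varepsilon$. Put $c_0=-h^\top\Sigma\beta^*$, $c_1=c_0+h^\top A\beta^*/\tau$ and $V=\operatorname{Var}(h^\top W)$.

We compute $\mathbb E[f\cdot(h^\top W)^2]$ by Gaussian integration by parts in two ways, first given $Y$ and then given $O$. By Lemma 5.1(a),
$$V\,\mathbb Ef+c_0^2\,\mathbb Ef''=\mathbb E\big[f\cdot(z^2+V-h^\top Bh)\big]+2\,\mathbb E[zc_1f']+\mathbb E[c_1^2f''].$$
Since $c_0^2+\mathbb Ec_1^2\le3\|h\|_\Gamma^2$ and $\|h\|_\Gamma\le C$, we obtain
$$\big|\mathbb E[fz^2]-\mathbb E[f\,h^\top Bh]\big|\le C\|h\|_\Gamma. \tag{5.10}$$

*Step 2: a region whose reflection is much less likely.* Put
$$\Lambda=\log\frac{6qL^4}{\rho},\qquad x_0=1+\sqrt{\frac{(v-1)\Lambda}{2\sqrt v}}\le C\ell.$$
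Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported on $[0,1]$ and equals one on $[1/3,2/3]$. Define
$$f_\pm=\mathbb 1\{Y\ge\sqrt v\,x_0\}\,\chi(\pm\varepsilon-x_0).$$

Write $Y=\varepsilon+\sqrt{v-1}\,N$, with $N$ standard normal and independent of $\varepsilon$. Then $f_+=1$ whenever $\varepsilon-x_0\in[1/3,2/3]$ and $N\ge x_1:=x_0\sqrt{(\sqrt v-1)/(\sqrt v+1)}$. Since $x_0^2+x_1^2\le(\sqrt v-1)\Lambda+C\ell$,
$$\mathbb Ef_+\ge\rho^{(\sqrt q-1)/2}e^{-C\ell}. \tag{5.11}$$

For $v>1$, the joint density $p$ of $(Y,\varepsilon)$ satisfies
$$p(y,-x)=e^{-2xy/(v-1)}\,p(y,x). \tag{5.12}$$
Hence $\mathbb Ef_-\le e^{-\Lambda}\mathbb Ef_+$. This also holds for $v=1$, where $f_-=0$.

Both $f_\pm$ are functions of $(X,Y)$. By Lemma 5.1(d) under Positivity-2, $\mathbb E[f_+h^\top Bh]\ge\rho L^{-3}\mathbb Ef_+$. Also $\mathbb E[f_-h^\top Bh]\le qL\,\mathbb Ef_-$. With (5.10), this gives
$$\mathbb E\big[(f_+-3f_-)z^2\big]\ge\tfrac12\rho L^{-3}\,\mathbb Ef_+-C\|h\|_\Gamma. \tag{5.13}$$

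*Step 3: asymmetry forces a nonzero residual.* We claim that for $0<\theta\le1/2$,
$$\mathbb E[f_+-3f_-\mid O]\le U^2/\theta^2+e^{-1/(32\theta)}. \tag{5.14}$$
This is trivial when $|U|>\theta$. Suppose $|U|\le\theta$, and recall that $\varepsilon\mid O\sim N(U,\omega^2)$ with $\omega^2=1-1/\tau$.

- If $\omega^2\ge2(x_0+1)\theta$, the ratio of the conditional densities at $x$ and $-x$ is $e^{2xU/\omega^2}\le e<3$ for $x\in[x_0,x_0+1]$. So the left side of (5.14) is nonpositive.
- Otherwise the left side is at most $\mathbb P(\varepsilon\ge x_0\mid O)\le\exp\{-(x_0-\theta)^2/[4(x_0+1)\theta]\}$. This is at most $e^{-1/(32\theta)}$, because $x_0\ge1$.

Take $\theta=c/\ell^2$ with $c$ small. Since $\rho\,\mathbb Ef_+\ge e^{-C\ell^2}$, we then have $e^{-1/(32\theta)}\,\mathbb Ez^2\le\frac14\rho L^{-3}\mathbb Ef_+$. Multiply (5.14) by $z^2$ and take expectations. By (5.11) and (5.13),
$$\mathbb E[U^2z^2]\ge c\ell^{-4}\rho\,\mathbb Ef_+-C\|h\|_\Gamma\ge4\mu_2-C\|h\|_\Gamma.$$
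Now (5.9) gives $h^\top\mathcal Ih\ge2\mu_2-C\|h\|_\Gamma\ge\mu_2-K_0\|h\|_\Gamma^2$. $\square$

**Proof of Theorem 3.4 for $i=2$.** Work on the event of Lemma 5.4. Put $Q=\mathcal I+K_0\Gamma$, $\delta=\hat\beta-\beta^*$ and $\Delta=\hat\beta^{[2]}-\beta^*$. Both vectors are $2s$-sparse. Each bound below holds with probability at least $1-C/d$.

For $\|b\|\le C$, every derivative of $\mathcal L$ of order at most three, in unit directions $h_1,h_2,h_3$, is bounded by
$$C\Big(1+|Y|+|b^\top\bar X|+\sum_k|h_k^\top\bar X|\Big)^2.$$
By Lemma 5.1(c), this bound has $\psi_1$-norm at most $C$. With the mechanism held fixed, Condition 3.1 defines a probability density of $O$ for every $b$. Differentiating its integral gives $\mathbb ES=0$ and $-\mathbb E\nabla^2\mathcal L(\beta^*)=\mathcal I$. Taylor's theorem therefore gives
$$\|\mathbb E\nabla\mathcal L(\hat\beta)+\mathcal I\delta\|\le K\zeta^2,\qquad \|\mathbb E\hat{\mathcal I}-\mathcal I\|\le K\zeta.$$

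Apply (5.1) with $x=Cs\log d$ on $1/4$-nets of the unit spheres of all supports of size at most $2s$. This yields
$$|h^\top(\hat{\mathcal I}-\mathcal I)h'|\le K\zeta\|h\|\|h'\|\qquad\text{for all $2s$-sparse }h,h'.$$
The matrix Hoeffding inequality gives $\|\hat\Gamma-\Gamma\|\le K\zeta$. By Lemma 5.5, the quadratic form of $\hat{\mathcal I}+K_0\hat\Gamma$ is thus at least half that of $Q$ on $2s$-sparse vectors. Comparing the values of (2.4) at $\hat\beta^{[2]}$ and $\beta^*$, we get
$$\tfrac14\|\Delta\|_Q^2\le\Delta^\top(\mathbb P_5-\mathbb E)\nabla\mathcal L(\hat\beta)+K\zeta^2\|\Delta\|+K_0\|\Delta\|\,\|\hat\Gamma(\tilde\beta-\beta^*)\|. \tag{5.15}$$

*The first term.* If $\|h\|_Q=1$, then $\|h\|\le K$. So $h^\top\nabla\mathcal L(\hat\beta)$ has standard deviation at most $\|h\|_{\mathcal I}+C\|\delta\|\|h\|\le2$, and $\psi_1$-norm at most $K$. Apply (5.1) on $1/2$-nets for the norm $\|\cdot\|_Q$, one for each support of size at most $2s$. This bounds the first term of (5.15) by $C\zeta\|\Delta\|_Q$.

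*The last term.* Write $\hat\Gamma=\sum_k\gamma_kw_kw_k^\top$ with orthonormal $w_k$ and $\sum_k\gamma_k\le C$. Then $\|\hat\Gamma\Omega\phi\|\le\sum_k\gamma_k|w_k^\top\Omega\phi|$, which has $\psi_1$-norm at most $K$. By (5.1) and Lemma 5.4(a),
$$\|\hat\Gamma(\tilde\beta-\beta^*)\|\le K\zeta/\sqrt s+K\zeta^2.$$

Since $\|\Delta\|\le\|\Delta\|_Q/\sqrt{\mu_2}$, inequality (5.15) gives $\|\Delta\|_Q\le\zeta\,(C+K/\sqrt s+K\zeta)\le C\zeta$. Hence $\|\Delta\|^2\le C\zeta^2/\mu_2$. $\square$

### 5.4 Proof of the Lower Bounds

Let $\Sigma=I$ and $k=\lfloor s/2\rfloor$. Split the coordinates into $\mathcal A=\{1,\dots,k\}$ and its complement $\mathcal B$. For small $a>0$, put $b^2=q-1-a^2$ and consider the coefficients
$$\beta^\delta=\big(b\,k^{-1/2}\mathbf 1_{\mathcal A},\ \delta\big),\qquad \delta\in\mathbb R^{\mathcal B},\quad \|\delta\|=a,\quad \|\delta\|_0\le k.$$
Then $v=q$, and the law of $(X_{\mathcal A},Y)$ does not depend on $\delta$.

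Order $\mathcal A$ uniformly at random. Let $F_t$ be $b/\sqrt k$ times the sum of the first $t$ covariates in this order. Say that the walk *hits* at time $t$ if $|Y-F_t|\le\rho^{q/2}$. Define
$$p_2=\mathbb P(\text{a hit occurs}\mid X_{\mathcal A},Y),\qquad p_1=\mathbb E[p_2\mid Y].$$

For $i\in\{1,2\}$, the mechanism $\pi^i$ is as follows.

1. With probability $1/2$, reveal $\mathcal A$ and nothing else.
2. Otherwise, reveal $\mathcal A$ in random order until the first hit. At that time reveal all of $\mathcal B$ and stop.
3. If there is no hit, all of $\mathcal A$ has been revealed. In that case reveal $\mathcal B$ with probability $2\rho\,\mathbb 1\{p_i<2\rho\}$.

Every decision uses only $Y$, values already revealed, and independent randomness. So $\pi^i$ is MAR.

Each coordinate of $\mathcal A$ is revealed with conditional probability at least $1/2$. Given $Y$ when $i=1$, or given $(X,Y)$ when $i=2$, the block $\mathcal B$ is revealed with probability
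$$\tfrac12\big[p_i+(1-p_i)\,2\rho\,\mathbb 1\{p_i<2\rho\}\big]\ge\rho.$$
Hence $(\beta^\delta,\pi^i)\in\mathcal P_i$.

Let $P_\delta$ be the resulting law of $O$. Let $P_0$ be the law obtained by replacing $X_{\mathcal B}$ with an independent standard Gaussian vector. It does not depend on $\delta$.

**Lemma 5.6.** If $k$ is large enough and $a$ is small enough, in terms of $(q,L,\rho)$, then $\mathrm{KL}(P_\delta\|P_0)\le a^2e^{C\ell}\rho^{\nu_i}$.

*Proof.* The triple $(R,X_{R\cap\mathcal A},Y)$ has the same law under $P_\delta$ and $P_0$. Let $F$ be the revealed partial sum, and let $\tau'=q-b^2|R\cap\mathcal A|/k\ge1$. Given the triple, the law of $X_{\mathcal B}$ under $P_\delta$ is
$$N\big(\delta\,(Y-F)/\tau',\ I-\delta\delta^\top/\tau'\big).$$
For $a^2\le1/2$, its divergence from $N(0,I)$ is at most $a^2(Y-F)^2+a^4$. Separating steps 2 and 3 of the mechanism gives
$$\mathrm{KL}(P_\delta\|P_0)\le a^2\Big(\rho^q+a^2+\rho\,\mathbb E\big[(Y-F_k)^2\,\mathbb 1\{p_i<2\rho\}\big]\Big). \tag{5.16}$$

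We bound the expectation as $k\to\infty$ and $a\to0$. Take independent variables $Y\sim N(0,q)$ and $G,\xi_1,\xi_2,\ldots\sim N(0,1)$. All the laws of $(X_{\mathcal A},Y)$ are realized on this space by
$$F_k=\frac{b^2}{q}Y+b\sqrt{\frac{1+a^2}{q}}\,G,\qquad X_j=\xi_j-\frac1k\sum_{l\le k}\xi_l+\frac{F_k}{b\sqrt k}.$$
Then $Y-F_k$ converges to a variable $\varepsilon$, and $(Y,\varepsilon)$ has the law in (1.1) with $v=q$.

We use Theorem 24.1 of Billingsley (1968). It concerns arrays of numbers with sum zero, sum of squares one, and largest magnitude tending to zero. It states that their partial sums, taken in uniformly random order, converge weakly to a Brownian bridge. The centered and normalized $\xi_j$ satisfy these conditions almost surely.

So, given all the Gaussian variables, the walk converges to a Brownian bridge from $0$ to $Y-\varepsilon$ with variance parameter $q-1$. The set of paths that come strictly within $\rho^{q/2}$ of $Y$ is open. By the portmanteau theorem and the reflection principle, almost surely,
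$$\liminf p_2\ge\bar p_2:=\exp\big\{-2(Y\varepsilon)_+/(q-1)\big\}.$$
By Fatou's lemma and (5.12),
$$\liminf p_1\ge\bar p_1:=\mathbb E[\bar p_2\mid Y]=2\,\mathbb P(Y\varepsilon<0\mid Y)=2\Phi\big(-|Y|/\sqrt{q(q-1)}\big).$$
We have $|Y-F_k|\le C(|Y|+|G|)$. So the reverse Fatou lemma bounds the limit superior of the expectation in (5.16) by $\mathbb E[\varepsilon^2\mathbb 1\{\bar p_i\le2\rho\}]$.

*Case $i=1$.* For $x\ge0$ we have $\Phi(-x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}$. So $\bar p_1\le2\rho$ implies
$$|Y|/\sqrt q\ge\sqrt{q-1}\,\big(\sqrt{2\log(1/\rho)}-3\big).$$
Since $\mathbb E[\varepsilon^2\mid Y]\le1+Y^2$, the expectation is at most $e^{C\ell}\rho^{q-1}$.

*Case $i=2$.* Write $Y=\varepsilon+\sqrt{q-1}\,N$. The quadratic form $Y\varepsilon$ in $(\varepsilon,N)$ has largest eigenvalue $(1+\sqrt q)/2$. So $\bar p_2\le2\rho$ implies
$$\varepsilon^2+N^2\ge(\sqrt q-1)\log\frac1{2\rho}.$$
Since $\varepsilon^2+N^2$ is exponential with mean two, the expectation is at most $C\ell^2\rho^{(\sqrt q-1)/2}$.

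In both cases the bound is $e^{C\ell}\rho^{\nu_i-1}$. Taking also $a^2\le\rho^q\le\rho^{\nu_i}$ in (5.16) completes the proof. $\square$

**Proof of Theorem 3.5.** The sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Lemma 4.14) gives $N$ binary vectors on $\mathcal B$, each with $k$ ones and with pairwise Hamming distances at least $k/2$, where
$$\log N\ge\frac k8\log\Big(1+\frac{d-k}{2k}\Big)\ge cs\log d.$$
Rescale them to have norm $a$. Their squared distances are then at least $a^2/2$.

Choose $a^2=c'e^{-C\ell}\rho^{-\nu_i}s\log d/n$, with $C$ from Lemma 5.6 and $c'$ small. For large $N_0$ the lemma applies and gives $n\,\mathrm{KL}(P_\delta\|P_0)\le\frac14\log N$. By Fano's inequality, every estimator has squared error at least $a^2/8$ with probability at least $1/2$ at one of these points. All the points share the same mechanism. $\square$

**Proof of Proposition 4.2.** Use the mechanism $\pi^1$ and the two points $\delta=\pm ae_d$, with $a^2=c'e^{-C\ell}/(n\rho^q)$. By Lemma 5.6 and Pinsker's inequality, their $n$-sample laws are within $0.3$ in total variation when $c'$ is small. Under either law, the interval therefore contains both $a$ and $-a$ with probability at least $0.9+0.9-1-0.3=1/2$. $\square$

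## 6 Conclusion

For sparse Gaussian regression with known covariance, an arbitrary MAR mechanism can be ignored without losing either the rate $\sqrt{s\log d/n}$ or polynomial running time. Its price lies in the observation probability. The factor $\rho$ familiar from MCAR becomes $\rho^{(1+\sqrt q)/2}$ or $\rho^q$, according to the form of positivity.

Our upper and lower bounds differ by a factor $\exp\{O(\sqrt{\log(1/\rho)})\}$, and we have not quantified the threshold $N_0$. The exponent $q$ is attained in polynomial time. Whether the same is possible for the exponent $(1+\sqrt q)/2$ remains open.

## A Proof of Proposition 3.6

We hide a proxy for $X_1$ in a random direction of the other covariates, and let the mechanism depend on this proxy.

**The two models.** Let $\alpha=\sqrt{q-1}$, $X_1\sim N(0,1)$, $Y=\alpha X_1+\varepsilon$ and $t=c/\log n$.

In Model 0, the first covariate is $X_1/(1+t)$, so its coefficient is $\alpha(1+t)$. It is observed with probability $1/2$, independently of the data. The other covariates are independent standard normals.

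In Model 1, the first covariate is $X_1$, with coefficient $\alpha$. Let $G=(X_1+N)/\sqrt2$, where $N$ is an independent standard normal. For a unit vector $w\in\mathbb R^{d-1}$, set
$$X_{-1}=Gw+(I-ww^\top)\xi,$$
where $\xi$ is an independent standard Gaussian vector. The eigenvalues of $\Sigma$ are $1$ and $1\pm1/\sqrt2$, and $G=w^\top X_{-1}$ is a function of covariates that are always observed.

**The mechanism in Model 1.** The regression of $X_1$ on $(G,Y)$ has a nonzero coefficient on $G$. Keep the law of $X_1$ given $(G,Y)$ fixed. By changing the slope and variance of the Gaussian conditional density $f_0(G\mid Y)$ by $O(t)$, we can therefore obtain a Gaussian conditional density $f_t(G\mid Y)$ under which the first covariate given $Y$ has its Model 0 law.

Observe $X_1$ with probability $f_t(G\mid Y)/[2f_0(G\mid Y)]$, clipped to $[1/4,3/4]$. This mechanism is MAR.

We have $|\log(f_t/f_0)|\le Ct(1+G^2+Y^2)$. For small $c$, clipping therefore occurs only on a set of probability at most $n^{-2}$ under both densities. Without clipping, the observation probability given $Y$ would be $1/2$, and the observed $G$ would have density $f_t$. Hence the law of $Y$, the pattern, and the observed first covariate is within $Cn^{-2}$ of its Model 0 law in total variation.

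**The proxy cannot be detected.** Draw $w$ uniformly from the sphere, once for the whole sample. Condition on all responses, first covariates and patterns, and on the vector $\mathbf G\in\mathbb R^n$ of proxies. The $n\times(d-1)$ matrix of the remaining covariates is then invariant under right rotations, so its law is determined by that of its Gram matrix.

This Gram matrix is $\mathbf G\mathbf G^\top+\mathbf W$, where $\mathbf W$ is an independent $n\times n$ standard Wishart matrix with $d-2$ degrees of freedom. In Model 0 the same description holds with $\mathbf G$ replaced by an independent copy.

Rotate $\mathbf G$ onto the last coordinate axis. Adding $\mathbf G\mathbf G^\top$ then shifts the last Schur complement of $\mathbf W$ by $\|\mathbf G\|^2$. This Schur complement is $\chi^2_{d-n-1}$ and is independent of all entries of $\mathbf W$ other than the last diagonal one. Its density is unimodal and bounded by $C/\sqrt d$. So the shift changes the law of $\mathbf W$ by at most $C\|\mathbf G\|^2/\sqrt d$ in total variation.

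Averaging over $\mathbf G$, the sample laws under Model 0 and under the mixture of Model 1 are within $C/n+Cn/\sqrt d\le1/4$. Their first coefficients differ by $\alpha t$. By Le Cam's two point argument, every estimator errs by at least $\alpha t/2$ with probability at least $3/8$ in one of the models. $\square$
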